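\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\twotwo}[4]{\begin{pmatrix} #1 & #2 \\ #3 & #4\end{pmatrix}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Exclusive Queueing Process with Appointments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exclusive queueing process studied in \cite{AY} is a single-server queue
whose customers advance as in the totally asymmetric simple exclusion process
(TASEP) with the parallel update.
We replace its random arrivals by appointments fixed in advance,
and ask how soon $n$ customers can be served.
Let the hopping and service probabilities satisfy $0<p<1$ and
$1-\sqrt{1-p}<\beta<1$, so that the capacity $\alpha_c$ is the maximal current
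of the TASEP.
We prove that the least average finishing time over all schedules is
$n/\alpha_c-(K^2+o(1))\,n/\ln^2 n$,
and that evenly spaced appointments attain it.
The reason is that the overloaded queue is metastable:
for the spacing $1/\alpha_c-\eps$, a busy period started by the first customer
lasts forever with probability $\exp[-(K+o(1))/\sqrt\eps\,]$ as $\eps\downarrow0$.
The constant $K>0$ does not depend on $\beta$.
It is given explicitly by the scaling function for large deviations of the
current of the open TASEP, which we derive rigorously in discrete time.
For $p=1$, appointments save no time.
\end{abstract}

\section{Introduction}\label{intro}

Appointment systems have been a subject of the queueing theory since the works
of Bailey \cite{Bailey} and Lindley \cite{Lindley};
see \cite{AAH} for a modern asymptotic treatment.
The usual problem is to balance the waiting of the customers against the
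idleness of the server.

We first recall why such a balance is needed.
Customers $0,1,\dots,n$ come to an ordinary discrete-time queue at integer times
$0=A_0<A_1<\dots<A_n$, and need independent geometric service times $w_k$ of mean
$1/\beta$. Their departure times obey
\begin{align}\label{lindley}
 D_k=\max\{A_k,D_{k-1}\}+w_k .
\end{align}
Thus the finishing time $D_n$ is a nondecreasing function of every $A_k$.
The fastest schedule is $A_k=k$, which calls everybody as early as possible.
Spreading the appointments can only delay the end of the work.

The {\it exclusive queueing process} \cite{A,YTJN,AY} gives the queue a spatial
structure.
A newcomer is placed just behind the last customer, hops forward with probability
$p$ whenever there is room, and is served with probability $\beta$ at the front.
For the parallel update and Bernoulli arrivals with probability $\alpha$,
Arita and Yanagisawa \cite{AY} found the stationary state from that of the
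totally asymmetric simple exclusion process with open boundaries
(open TASEP) \cite{ERS}. In the region
\begin{align}\label{MC}
 0<p<1,\qquad 1-\sqrt{1-p}<\beta<1 ,
\end{align}
it exists exactly when $\alpha\le\alpha_c=(1-\sqrt{1-p})/2$.
The case of equality is included, which is impossible for the M/M/1 queue.
Behind this lies the fact that a short exclusive queue works slightly faster
than a long one.
The dynamics of the model with Bernoulli arrivals, in particular at
$\alpha=\alpha_c$, was studied by Arita and Schadschneider \cite{AS1,AS2,AS3}.

In this paper we ask whether this fact can be exploited:
{\it can the server finish earlier by telling the customers to come later?}
We have not found this question in the literature.
The schedule must be fixed in advance, without watching the queue.
The difficulty is that a schedule faster than $\alpha_c$ works only while the
queue is short. Once a fluctuation has made the queue long, it keeps growing.

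Let $T_n$ be the infimum of the average $\langle D_n\rangle$ over all schedules.
Our main result is that, under \eqref{MC},
\begin{align}\label{main}
 T_n=\frac{n}{\alpha_c}-\bigl(K^2+o(1)\bigr)\frac{n}{\ln^2 n}\qquad(n\to\infty),
\end{align}
where $K=K(p)>0$ is given in \eqref{K}.
Evenly spaced appointments attain \eqref{main}.
For comparison, $A_k=k$ makes $D_n$ a half-space last-passage time, which differs
from $n/\alpha_c$ only on the scale $n^{1/3}$ \cite{BR}.
Our second result explains the form of \eqref{main}.
For the spacing $1/\alpha_c-\eps$, let $\Pi(\eps)$ be the probability that no
customer after the first finds the system empty. Under \eqref{MC},
\begin{align}\label{jam}
 \Pi(\eps)=\exp\left(-\frac{K+o(1)}{\sqrt\eps}\right)\qquad(\eps\downarrow0).
\end{align}
Laws of the same two forms are known for fronts with a cutoff \cite{BD} and for
killed branching random walks \cite{GHS}.
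Here they come from the current fluctuations of the open TASEP.

The cumulant generating function of that current was obtained in continuous time
by Lazarescu and Mallick \cite{LM}, following the solution on a ring \cite{DL};
see also \cite{LP}.
Cramp\'e and Nepomechie \cite{CN} recovered it from a functional relation which
they proposed and tested, and Godreau and Prolhac \cite{GP} studied the analytic
continuation of its scaling limit.
The scaling function in $K$ is that of these works.
We need it in discrete time and beyond the branch point of its series, so we
include a proof.
Apart from standard tools, the only result we quote is the limit shape of
geometric last-passage percolation \cite{J}.

The plan is the following.
Section \ref{model} defines the model and describes it by lattice paths.
Section \ref{strip} treats a queue of fixed length and defines $K$.
We prove \eqref{jam} in Sect.~\ref{sec:jam} and \eqref{main} in Sect.~\ref{sec:opt}.
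Section \ref{sec:p=1} deals with deterministic hopping, and Sect.~\ref{conc}
concludes. Three appendices prove the statements of Sect.~\ref{strip}.

\section{Model}\label{model}

The sites are labeled $1,2,\dots$ starting from the server.
A {\it schedule} is a sequence of integers $0=A_0<A_1<\cdots$.
Customer $k$ appears at time $A_k$ on the site $e_k$ just behind the last site
occupied at time $A_k-1$, or on the site $e_k=1$ if there was none.
In each time step, a customer on site $1$ leaves with probability $\beta$, and a
customer on site $j\ge2$ hops with probability $p$ if site $j-1$ was empty at the
beginning of the step.
Except for the arrival times, these are the rules of \cite{AY}.
We assume \eqref{MC} everywhere except in Sect.~\ref{sec:p=1}, and write
\begin{align}
 a=\sqrt{1-p},\qquad \lambda=\frac1{1-a},\qquad
 \tau=\frac1{\alpha_c}=2\lambda,\qquad J=\frac{1-a}{1+a}=\frac1{\tau-1}.
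\end{align}
The {\it even schedule} with a small parameter $\eps>0$ is
$A_k=\lceil k(\tau-\eps)\rceil$.

Let $w_k(j)$ be the number of attempts which customer $k$ needs to leave site $j$.
These {\it weights}, defined for all $k\ge0$ and $j\ge1$, are independent and
geometric on $\{1,2,\dots\}$, with mean $1/\beta$ for $j=1$ and $1/p$ for $j\ge2$.
We regard $(k,j)$ as a cell in row $k$ and column $j$, and call it {\it visited}
if $j\le e_k$.
For a visited cell, let $U_k(j)$ be the first time at which customer $k$ has left
site $j$. Then $D_k=U_k(1)$, $e_0=1$, and
\begin{align}
 e_k&=1+\max\{j\le e_{k-1}\,|\,U_{k-1}(j)\ge A_k\},\label{entry}\\
 U_k(j)&=w_k(j)+\max\{A_k,\,U_{k-1}(j-1),\,U_k(j+1)\},\label{rec}
\end{align}
where $\max\emptyset=0$ and undefined terms are omitted.
A {\it busy period} consists of a customer with $e_k=1$ and all the following
ones before the next such customer.
Thus $\Pi(\eps)$ is the probability that the first busy period of the even
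schedule is infinite.

A {\it path} is a sequence of cells joined by up steps $(k,j)\to(k+1,j+1)$ and
down steps $(k,j)\to(k,j-1)$.
Its weight is the sum of the weights of its cells.
If $e_k\ge2$, the term $A_k$ in \eqref{rec} is redundant.
Within a busy period, \eqref{rec} therefore maximizes the weight over paths of
visited cells.
Note that a later appointment can remove cells through \eqref{entry}.
This has no counterpart in \eqref{lindley}.

We call an infinite path from $(k,1)$ {\it $\eps$-admissible} if, for every
$i\ge1$, its weight in the rows $k,\dots,k+i-1$ is at least $i(\tau-\eps)$.
Suppose that such a path exists and that
\begin{align}\label{early}
 A_{k+i}-A_k\le\lceil i(\tau-\eps)\rceil\qquad(0\le i\le n-k).
\end{align}
Then each of its cells up to row $n$ is visited, and $U-A_k$ at this cell is at
least the weight collected so far.
This follows by induction along the path: since the weights are integers,
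$U\ge A_{k+i}$ at the last cell in row $k+i-1$, so the next cell is visited by
\eqref{entry}. In particular,
\begin{align}\label{late}
 e_{k+1},\dots,e_n\ge2,\qquad D_n\ge A_k+(n-k)(\tau-\eps).
\end{align}

\section{Queue of fixed length}\label{strip}

We shall compare the visited region with strips $1\le j\le\ell$.
Last-passage percolation in a strip is a well-known description of the open
TASEP, see e.g.\ \cite{S}.

The {\it centered weight} of a finite path is the sum of $w-\lambda$ over all its
cells except the first.
For $k<k'$ and $1\le i,j<\ell$, let $G_{k,k'}(i,j)$ be the largest centered weight
of a path in the strip from $(k,i)$ to $(k',j)$ which begins with an up step
($-\infty$ if there is none).
It depends only on the rows $k+1,\dots,k'$, and such a path has $2(k'-k)+i-j$
steps. Set
\begin{align}
 G_m=G_{0,m}(1,1),\qquad G^+_{k,k'}=\max_{i,j}G_{k,k'}(i,j).
\end{align}
For small $\theta\ne0$ we write $[X]_\theta=\theta^{-1}\ln\langle e^{\theta X}\rangle$.
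For either sign of $\theta$, this is increasing in $X$ and additive over
independent terms.
By joining and cutting paths, $[G_m]_\theta$ is superadditive in $m$ and
$[G^+_{0,m}]_\theta$ is subadditive.
Hence $v_\ell(\theta)=\lim_{m\to\infty}[G_m]_\theta/m$ exists, and
\begin{align}\label{fekete}
 [G_m]_\theta\le m\,v_\ell(\theta)\le[G^+_{0,m}]_\theta .
\end{align}

To describe $v_\ell$ for large $\ell$, we put
\begin{align}
 S_k(b)=-\frac1{4\pi}\int_{-\infty}^\infty u^k\ln\bigl(1-bu^2e^{-u^2}\bigr)\,du
 \qquad(b\le e),
\end{align}
and consider the curve made of the two arcs
\begin{align}
 (s,d)&=\bigl(S_0(b),\,S_2(b)\bigr), && -\infty<b\le e,\label{arc1}\\
 (s,d)&=\bigl(S_0(b)+2\im\zeta,\ S_2(b)+\tfrac23\im\zeta^3\bigr), && 0\le\omega<\pi,\label{arc2}
\end{align}
where, on the second arc,
\begin{align}\label{zeta}
 \zeta=\sqrt{\frac{\omega}{\sin\omega}}\;e^{i\omega/2},\qquad
 b=\frac{e^{\zeta^2}}{\zeta^2}=\frac{\sin\omega}{\omega}\,e^{\omega\cot\omega}.
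\end{align}
We show in Appendix \ref{appb} that this curve is the graph of a concave function
$d(s)$ on $\mathbb R$.
Moreover, $g(s)=d(s)/s$ is continuous and strictly decreasing for $s\ge0$, with
$g(0)=3/2$, and has a zero $s^*>0$. We define
\begin{align}\label{K}
 K=\frac{1}{\sqrt{aJ}}\int_0^{3/2}\frac{g^{-1}(y)}{\sqrt y}\,dy
  =2\sqrt{\frac{1+a}{a(1-a)}}\int_0^{s^*}\sqrt{g(s)}\,ds .
\end{align}
A rough numerical evaluation, which is not used below, gives $s^*\approx2.7$ and
$K^2\approx21\,(1+a)/(a(1-a))$.

We need two facts about the strip.
{\it Let $\ell\to\infty$ and $\theta\to0$ with $\theta\lambda\sqrt{a\ell}\to s\ne0$.
Then
\begin{align}\label{vlim}
 \ell\,v_\ell(\theta)\to-\frac{g(s)}{J}.
\end{align}
Furthermore, for each $\eta>0$ there is $C$ such that, for large $\ell$,}
\begin{align}\label{cmp}
 [G^+_{0,m}]_\theta\le mv_\ell(\theta)+\eta\ell\quad(m\ge1),\qquad
 [G_m]_\theta\ge mv_\ell(\theta)-\eta\ell\quad(m\ge C\ell).
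\end{align}
See Appendices \ref{appa} and \ref{appb} for the proof of \eqref{vlim}, and
Appendix \ref{appc} for that of \eqref{cmp}.

The picture behind \eqref{K} is as follows.
A queue of length $\ell$ typically spends the time $\tau-3/(2J\ell)$ per customer.
Under the even schedule it thus tends to shrink while $y=J\eps\ell<3/2$.
To make it grow, one must tilt the weights until $v_\ell(\theta)+\eps=0$, that is,
$g(s)=y$. The total cost of this tilt is
$\int\theta\lambda\,d\ell=K/\sqrt\eps$.

\section{Jam probability}\label{sec:jam}

\subsection{Upper bound}

We take the even schedule and define
\begin{align}
 H_k=\max_{j\le e_k}\{U_k(j)-A_k+\lambda j\},\qquad x^*=\frac{3\lambda}{2J\eps}.
\end{align}
Note that $H_k>\lambda e_k$ and $H_k>D_k-A_k$.
We prove that, uniformly in $k_0$,
\begin{align}\label{overflow}
 \Prob[\text{customer $k_0$ starts a busy period in which $H$ exceeds $x^*$}]
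 \le e^{-(K-o(1))/\sqrt\eps}.
\end{align}

Let $k<k'$ lie in one busy period, with $H_k,\dots,H_{k'-1}\le x$.
Then $e_k,\dots,e_{k'}$ are smaller than $\ell=\lfloor x/\lambda\rfloor+2$.
We trace the maximum in \eqref{rec} from row $k'$ back to row $k$, and use
$A_{k'}-A_k\ge(k'-k)(\tau-\eps)-1$. This gives
\begin{align}\label{Hstep}
 H_{k'}\le H_k+G^+_{k,k'}+\eps(k'-k)+1,
\end{align}
where $G^+$ refers to the width $\ell$.

Fix an integer $M\ge2$. Put $x_0=0$ and, for $1\le i\le M$,
\begin{align}
 y_i=\frac{3i}{2M},\quad x_i=\frac{\lambda y_i}{J\eps},\quad
 \ell_i=\Bigl\lfloor\frac{x_i}\lambda\Bigr\rfloor+2,\quad
 \theta_i=\Bigl(1-\frac1M\Bigr)\frac{g^{-1}(y_i)}{\sqrt{a\lambda x_i}},
\end{align}
so that $\theta_1>\dots>\theta_M=0$.
Since $g$ is strictly decreasing, \eqref{vlim} gives
$v_{\ell_i}(\theta_i)+\eps\le-c_M\eps$ for $i<M$ and small $\eps$, with $c_M>0$.
Let $k_i$ be the first customer of the busy period with $H>x_i$, and $k_i=\infty$
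if there is none.
Either $k_i=k_{i-1}$, or \eqref{Hstep} applies between these two customers.
Hence, given the rows up to $k_{i-1}<\infty$, the average of
$e^{\theta_i(H_{k_i}-H_{k_{i-1}})}$ on the event $k_i<\infty$ is at most
\begin{align}\label{onelevel}
 1+\sum_{m\ge1}\bigl\langle e^{\theta_i(G^+_{0,m}+\eps m+1)}\bigr\rangle
 \le1+e^{o(\theta_i\ell_i)}\sum_{m\ge1}e^{-c_M\eps\theta_im}=e^{o(1/\sqrt\eps)},
\end{align}
where we used \eqref{cmp}.
Also $H_{k_0}=w_{k_0}(1)+\lambda$, so $e^{\theta_1H_{k_0}}$ has a bounded average.
On the event $k_{M-1}<\infty$, summation by parts gives
\begin{align}
 \theta_1H_{k_0}+\sum_{i=1}^{M-1}\theta_i(H_{k_i}-H_{k_{i-1}})
 =\sum_{i=1}^{M-1}(\theta_i-\theta_{i+1})H_{k_i}
 \ge\sum_{i=1}^{M-1}\theta_i(x_i-x_{i-1}).
\end{align}
The last sum equals $K_M/\sqrt\eps$, where $K_M$ is $1-1/M$ times a lower Riemann
sum for the first expression in \eqref{K}. Thus $K_M\to K$.
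By \eqref{onelevel} and Markov's inequality, the event has probability at most
$e^{-(K_M-o(1))/\sqrt\eps}$. This proves \eqref{overflow}.

An infinite busy period with $H\le x^*$ throughout has probability zero.
Indeed, for every $m$ there are almost surely $m$ consecutive rows in which all
the weights of the corresponding strip equal $1$.
Across them $G^+\le-(\lambda-1)m$, so \eqref{Hstep} would make $H$ negative when
$\eps<\lambda-1$ and $m$ is large.
Therefore \eqref{overflow} implies the upper bound in \eqref{jam}.

\subsection{Lower bound}\label{lower}

We build an admissible path by a {\it trial}.
By this we mean a fixed infinite sequence of tests on consecutive disjoint blocks
of rows, starting with row $0$.
The trial stops at the first failed test, and succeeds if all tests are passed.
It involves only the weights, not the schedule.
We prove the following.
{\it For each $K'>K$ and all small $\eps$, there is a trial whose success implies
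the existence of an $\eps$-admissible path from $(0,1)$, and which satisfies}
\begin{align}\label{trial}
 \Prob[\text{success}]\ge e^{-K'/\sqrt\eps},\qquad
 \bigl\langle(\text{number of rows used})\,{\bf 1}_{\rm failure}\bigr\rangle=O(\eps^{-2}).
\end{align}
By \eqref{late}, this gives the lower bound in \eqref{jam}.

Define the {\it surplus} of a path from $(0,1)$ to $(k,j)$ as its weight minus
$(k+1)(\tau-\eps)-\lambda(j-1)$.
Admissibility means that the surplus is at least $\lambda(j-1)$ at the last cell
$(k,j)$ in every row.
Adding a piece which crosses $m$ rows raises the surplus by its centered weight
plus $\eps m$.

Suppose that the path built so far ends in column $1$ with a surplus of at least
$x$. We call $x$ the {\it level}, and count rows from the end of this path.
For parameters $0<\eta\le1/4$ and $t>0$, set
\begin{align}
 \ell=\lfloor(1-2\eta)x/\lambda\rfloor,\qquad m=\lfloor tx^2\rfloor,\qquad
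 F=\{G^+_{k,m}\le\eta x\ \text{ for }0<k<m\}.
\end{align}
If $F$ occurs and $G_m\ge-\eta x$, we append an optimal path for $G_m$.
Up to its last cell in any row, it has a centered weight of at least $-2\eta x$.
The surplus there is at least $(1-2\eta)x\ge\lambda\ell$, so admissibility is
preserved. The new surplus is at least $x+G_m+\eps m$.

Put $\nu=\sqrt{x/(a\lambda)}$ and $g_\eta(s)=g(s\sqrt{1-2\eta})/(1-2\eta)$.
Equations \eqref{fekete}, \eqref{vlim} and \eqref{cmp} with $\theta=s\nu/x$ give
\begin{align}\label{mgf}
 \frac1\nu\ln\bigl\langle e^{s\nu G_m/x}\bigr\rangle\to-\frac{t\lambda}{J}\,s\,g_\eta(s)
 \qquad(x\to\infty).
\end{align}
For $s=1$, they also give $[G^+_{k,m}]_\theta\le Ctx$ for all $k$ and large $x$,
with $C$ independent of $t$.
We apply Markov's inequality to this bound, and to \eqref{mgf} with $s=-1$.
It follows that there is $t_0(\eta)>0$ such that, for each $t\le t_0(\eta)$ and
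large $x$,
\begin{align}\label{bad}
 \Prob[F^c]+\Prob[G_m<-\eta x]\le e^{-\eta\nu/2}.
\end{align}
We use two kinds of tests.

\paragraph{Doubling test.}
Take $\eta=1/4$ and $t=t_0(1/4)$, and test the event $F\cap\{G_m\ge-x/4\}$.
It fails with probability at most $e^{-\nu/8}$.
If $\eps x\ge2/t$, passing it raises the level from $x$ to $2x$.
We fix $\bar y\ge3/2$ such that this condition holds whenever
$J\eps x/\lambda\ge\bar y$.

\paragraph{Climbing test.}
Let $y\ge0$ and $s>0$ satisfy $g(s)<y$. Choose $\eta$ so small that $g_\eta(s)<y$.
Set
\begin{align}
 Z=\frac1x\Bigl(G_m+\frac{\lambda y}{Jx}\,m\Bigr),\qquad
 \Phi(\sigma)=\frac{\lambda\sigma}J\bigl(y-g_\eta(\sigma)\bigr).
\end{align}
By \eqref{mgf}, $\nu^{-1}\ln\langle e^{\sigma\nu Z}\rangle\to t\Phi(\sigma)$.
The function $\Phi$ is convex, with $\Phi(0)=0$ and $\Phi(s)>0$.
Fix a point $\sigma\in(0,s)$ at which $\Phi$ is positive and differentiable, and put
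\begin{align}
 \delta=t\Bigl(\Phi'(\sigma)-\frac{\Phi(\sigma)}{2\sigma}\Bigr).
\end{align}
Convexity gives $0<\delta<t\Phi'(\sigma)$.
Under the measure tilted by $e^{\sigma\nu Z}$, the variable $Z$ converges in
probability to $t\Phi'(\sigma)$, as in the G\"artner--Ellis theorem.
Undoing the tilt, we get for large $x$
\begin{align}
 \Prob[Z\ge\delta]\ge e^{-\nu(t\sigma\Phi'(\sigma)-t\Phi(\sigma)+o(1))}\ge2e^{-s\delta\nu}.
\end{align}
Now take $t\le t_0(\eta)$ so small that $s\delta\le\eta/2$ and
$t\lambda y/J\le\eta$.
Then $Z\ge\delta$ implies $G_m\ge-\eta x$.
By \eqref{bad}, the test $F\cap\{Z\ge\delta\}$ is passed with probability at least
$e^{-s\delta\nu}$.
If $J\eps x/\lambda\ge y$, passing it raises the level from $x$ to $(1+\delta)x$.
Note that $\delta$ can be taken arbitrarily small, and that the required size of
$x$ does not depend on $\eps$.

\paragraph{The trial.}
Choose a new partition $0=y_0<\dots<y_M=\bar y$ and numbers $s_i>0$ with
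$g(s_i)<y_i$.
For each pair $(y_i,s_i)$, choose a climbing test with $\delta\le\bar\delta$.
Let $x_{\rm in}$ be a constant above which all the estimates for these tests hold.
The first test is $w_0(1)\ge x_{\rm in}+\tau$.
It gives the level $x_{\rm in}$, and has a fixed positive probability because
$\beta<1$.
At a level $x$ with $y_i\le J\eps x/\lambda<y_{i+1}$, we use the $i$th climbing
test. Once $J\eps x/\lambda\ge\bar y$, we use doubling tests forever.

The tests are independent, and all the doubling tests are passed with a
probability tending to $1$ as $\eps\to0$.
Since $\delta\nu\le\sqrt{1+\delta}\int_x^{(1+\delta)x}(a\lambda x')^{-1/2}dx'$,
all the climbing tests are passed with probability at least
\begin{align}
 \exp\left(-\sqrt{\frac{1+\bar\delta}{aJ\eps}}\ \sum_{i=0}^{M-1}s_i
 \int_{y_i}^{(1+\bar\delta)y_{i+1}}\frac{dy}{\sqrt y}\right).
\end{align}
We take a fine partition, then $s_i$ close to $g^{-1}(y_i)$ (close to $0$ if
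$y_i\ge3/2$), and then a small $\bar\delta$.
By \eqref{K}, this gives the first part of \eqref{trial}.
The levels grow geometrically, so $O(x^2)$ rows are used up to and including the
test at level $x$.
The climbing tests thus use $O(\eps^{-2})$ rows, and the doubling test at level
$x$ contributes $O(x^2e^{-\nu/8})$ to the average in \eqref{trial}.
This gives the second part.

\section{Optimal schedule and average finishing time}\label{sec:opt}

We first show that the even schedule attains \eqref{main}.
Take $0<K'<K$ and $\eps=(K'/\ln n)^2$.
Summing \eqref{overflow} over $k_0\le n$, we find that
$H_0,\dots,H_n\le x^*=O(\ln^2n)$ outside an event of probability
$n^{1-K/K'+o(1)}$.
In any case, $D_n-A_n$ is at most the largest weight of a path from some $(k,1)$
to $(n,1)$.
There are at most $(n+1)4^n$ such paths, each with at most $2n+1$ cells.
An exponential Markov inequality and a union bound therefore give
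$\langle(D_n-A_n)^2\rangle=O(n^2)$.
By the Cauchy--Schwarz inequality on the exceptional event,
\begin{align}
 \langle D_n\rangle\le n\tau-K'^2\frac{n}{\ln^2n}+o\Bigl(\frac n{\ln^2n}\Bigr).
\end{align}
Letting $K'\uparrow K$ slowly, we obtain the upper bound in \eqref{main}.

Next we show that no schedule does better.
Fix $K'>K$, a small $\eps$ and an arbitrary schedule, and set
$W_k=k(\tau-\eps)-A_k$.
As in the rising sun lemma, we call $k\le n$ a {\it ladder index} if $W_j\ge W_k$
for all $k\le j\le n$. Such an index satisfies \eqref{early}.
Let $k_0<\dots<k_N=n$ be all the ladder indices.
We have $W_{k_0}=\min_jW_j\le0$ and
\begin{align}
 W_{k_{i+1}}=\min_{k_i<j\le n}W_j\le W_{k_i+1}\le W_{k_i}+\tau,
\end{align}
so that $W_{k_i}\le i\tau$.

Start the trial of Sect.~\ref{lower} in row $k_0$.
Whenever a trial fails, start a new one at the first ladder index beyond the rows
already used.
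Stop when a trial succeeds or no ladder index is left.
(A trial may use rows beyond $n$.)
Let $V$ be the total number of rows used by the failed trials.
Each trial sees fresh weights, so \eqref{trial} gives
$\langle V\rangle\le C\eps^{-2}e^{K'/\sqrt\eps}$.

If the trial at $k_i$ succeeds, then $k_0,\dots,k_{i-1}$ lie in rows used by failed
trials. Hence $i\le V$, and \eqref{late} gives
\begin{align}
 D_n\ge n(\tau-\eps)-W_{k_i}\ge n(\tau-\eps)-\tau V .
\end{align}
If no trial succeeds, then $N<V$, and $D_n\ge A_n=n(\tau-\eps)-W_{k_N}$ gives the
same bound.
Thus, for every $n$ and every schedule,
\begin{align}\label{all}
 \langle D_n\rangle\ge n(\tau-\eps)-C\tau\eps^{-2}e^{K'/\sqrt\eps}.
\end{align}
For $\eps=(K''/\ln n)^2$ with $K''>K'$, the last term is $o(n/\ln^2n)$.
Since $K''$ can be arbitrarily close to $K$, the proof of \eqref{main} is complete.
By conditioning, \eqref{all} also holds for random schedules independent of the
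weights.

\section{Case $p=1$}\label{sec:p=1}

For deterministic hopping and $0<\beta<1$, the capacity is
$\alpha_c=\beta/(1+\beta)$ \cite{YTJN,AY}.
Now $w_k(j)=1$ for $j\ge2$, and induction from $j=e_k$ downward in \eqref{rec}
gives $U_k(j)=U_{k-1}(j-1)+1$ for $2\le j\le e_k$.
Since $e_k\ge2$ exactly when $A_k\le D_{k-1}$, we obtain
\begin{align}
 D_k=\max\{A_k,D_{k-1}+1\}+w_k(1).
\end{align}
Like \eqref{lindley}, this recursion is monotone in the schedule.
Hence $A_k=k$ is optimal, and
\begin{align}
 T_n=\frac n{\alpha_c}+\frac1\beta .
\end{align}
The saving in \eqref{main} therefore needs the randomness of the hopping as well
as the excluded volume.

\section{Conclusion}\label{conc}

We studied the parallel-update exclusive queueing process with arrival times fixed
in advance.
In the region \eqref{MC}, the server finishes earlier if the customers are told to
come later.
The largest possible saving is $(K^2+o(1))\,n/\ln^2n$, and even spacing achieves it.
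The limit is set by the nucleation of a permanent jam, which has the probability
\eqref{jam}.
The constant $K$ involves the whole scaling function $g$ on $[0,s^*]$, and not
only the finite-size correction $g(0)$ to the stationary current.

We have not treated $\beta\le1-\sqrt{1-p}$ with $p<1$, where the server determines
the capacity.
The other restriction, $\beta<1$, is necessary: for $\beta=1$, the schedule
$A_k=2k$ never produces a queue.
The next term in \eqref{main} and the exact optimal schedule for finite $n$ remain
open.

\appendix

\section{Derivation of the functional relation}\label{appa}

We consider the open TASEP on $L=\ell-1$ sites with the backward-sequential update
and the entry probability $p$.
In this appendix the sites are numbered from the entrance, each carries the basis
$|0\rangle,|1\rangle$, and $x$ is a complex variable.
Let $R_j(x)$ act on the sites $j,j+1$ by
$|10\rangle\mapsto x|10\rangle+(1-x)|01\rangle$, fixing the other three basis
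vectors. One checks on the basis vectors that
\begin{align}\label{YB}
 R_j(x)R_j(z)=R_j(xz),\qquad
 R_j(x)R_{j+1}(xz)R_j(z)=R_{j+1}(z)R_j(xz)R_{j+1}(x).
\end{align}
Put $c=(p-\beta)/(a\beta)$, so that $|c|<1$ by \eqref{MC}.
For $\gamma>0$, let
\begin{align}
 B(x)=\twotwo{x^2}{0}{\gamma(1-x^2)}{1},\qquad
 \bar B(x)=\twotwo{1}{1-\kappa}{0}{\kappa},\qquad \kappa=\frac{x(x+c)}{1+cx},
\end{align}
act on the sites $1$ and $L$, respectively.
They satisfy $B(x)B(z)=B(xz)$ and $\bar B(x)\bar B(1/x)=1$.
Since $1-a^2=p$ and $1-\kappa(a)=\beta$,
\begin{align}
 \cM_\gamma=B(a)R_1(a^2)\cdots R_{L-1}(a^2)\bar B(a)
\end{align}
is the transition matrix with an extra factor $\gamma$ for each entry.
It is nonnegative and primitive.
Its Perron eigenvalue $\rho(\gamma)$ is strictly increasing, with $\rho(1)=1$.

We use an inhomogeneous form of the double-row transfer matrix of \cite{Sk,Cr}.
We determine its eigenvalue from special points and a degree count, a standard
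method for integrable chains \cite{WYCS}.
Add a site $L+1$, take nonzero parameters $z_1,\dots,z_L$, and set
\begin{align}
 Y_{-1}=1,\qquad Y_0=B(x),\qquad Y_j=R_j(x/z_j)\,Y_{j-1}\,R_j(xz_j).
\end{align}
By induction, $Y_j(x)Y_j(1/x)=1$ and $Y_j(\pm1)=1$.
As a block matrix in the site $j+1$, we have $Y_j=\twotwo{P_j}{0}{Q_j}{Y_{j-1}}$
with $P_0=x^2$ and $Q_0=\gamma(1-x^2)$.
Writing $(P,Q,Y,z)$ for $(P_{j-1},Q_{j-1},Y_{j-2},z_j)$, we find by multiplication,
as block matrices in the site $j$,
\begin{align}\label{PQ}
 P_j=\twotwo{P}{0}{xQ/z}{x^2Y},\qquad
 Q_j=\twotwo{(1-x/z)Q}{(1-xz)P+(xz-x^2)Y}{0}{(1-xz)Q}.
\end{align}
Hence $Y_j$ is a polynomial in $x$ of degree at most $j+2$, and $P_j=0$,
$Q_j=\gamma$ at $x=0$.
We define $\cT(x)=(P_L+Q_L+cxY_{L-1})/(1+cx)$.
With the above abbreviations for $j=L$,
\begin{align}\label{T}
\begin{split}
 (1+cx)\cT(x)={}&P\twotwo{1+cx}{1-xz}{0}{0}+Q\twotwo{1-x/z}{0}{x/z+cx}{1-xz}\\
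 &+Y\twotwo{0}{xz-x^2}{0}{x^2+cx}.
\end{split}
\end{align}
We read off
\begin{align}\label{special}
\begin{split}
 &\cT(0)=\gamma,\qquad \cT(\pm1)=1,\\
 &\cT(z_L)=Y_{L-1}(z_L)\bar B(z_L),\qquad \cT(1/z_L)=\bar B(1/z_L)Y_{L-1}(1/z_L).
\end{split}
\end{align}

Displaying only the parameters which change, we have for every $x$
\begin{align}
 \cT(x;z_1)\,B(z_1)&=B(z_1)\,\cT(x;1/z_1),\label{ex0}\\
 \cT(x;z_j,z_{j+1})\,R_j(z_{j+1}/z_j)&=R_j(z_{j+1}/z_j)\,\cT(x;z_{j+1},z_j),\label{ex1}\\
 \cT(x;1/z_L)\,\bar B(z_L)&=\bar B(z_L)\,\cT(x;z_L).\label{ex2}
\end{align}
For \eqref{ex0}, it is enough to check the same relation for the three blocks of
$Y_1$, because $B$ commutes with $R_2,\dots,R_L$.
With $z=z_1$, both sides are $B(xz)$ for $Y_0$, and they are
\begin{align*}
 \twotwo{x^2z^2}{0}{\gamma xz(1-x^2)+\gamma x^2(1-z^2)}{x^2},\quad
 (1-x^2)\twotwo{\gamma z^2(1-xz)}{xz}{\gamma^2(1-xz)(1-z^2)}{\gamma(1-xz)}
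\end{align*}
for $P_1$ and $Q_1$, respectively.
For \eqref{ex1}, we move $R_j(z_{j+1}/z_j)$ through $Y_{j+1}$ by using the second
identity of \eqref{YB} twice; in between, $R_{j+1}$ commutes with $Y_{j-1}$.
Relation \eqref{ex2} holds for each of the three $2\times2$ matrices in \eqref{T},
by $(1-\kappa)(1+cz)=1-z^2$ and $\kappa/z-c(1-\kappa)=z$ for $\kappa=\kappa(z)$.

Let the $z_j$ be generic.
By \eqref{special}, $\cT(x)\cT(1/x)-1$ vanishes at $x=z_L^{\pm1}$, and by
\eqref{ex1} it vanishes at every $z_j^{\pm1}$.
Since $\cT(\pm1)=1$, it also vanishes at $x=\pm1$ together with its derivative.
After multiplication by $(1+cx)(1+c/x)$, it is a Laurent polynomial with exponents
between $-L-2$ and $L+2$, and we have found $2L+4$ zeros. Therefore
\begin{align}\label{func}
 \cT(x)\cT(1/x)=1+\frac{(x-1/x)^2\prod_{j=1}^L(1-z_jx)(1-z_j/x)}{(1+cx)(1+c/x)}\,X
\end{align}
with a matrix $X$ independent of $x$.
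By continuity, this holds for all nonzero $z_j$.

Now set all $z_j=a$.
Then $\cT(a)=\cM_\gamma$ by \eqref{special}.
Applying \eqref{ex0}, then \eqref{ex1} for $j=1,\dots,L-1$, and then \eqref{ex2},
we see that $\cT(x)$ commutes with $\cM_\gamma$.
The Perron vector is thus an eigenvector of $\cT(x)$, with an eigenvalue
$\Lambda(x)$.
The function $(1+cx)\Lambda(x)$ is a real polynomial which depends continuously on
$\gamma$, and
\begin{align}
 \Lambda(0)=\gamma,\qquad\Lambda(a)=\rho(\gamma).
\end{align}
Moreover, $\Lambda$ satisfies \eqref{func} with a real number in place of $X$.
For $\gamma=1$, all column sums of $Y_j$, and hence of $\cT(x)$, equal $1$, so that
$\Lambda\equiv1$.

\section{Derivation of $g(s)$}\label{appb}

We first relate $\rho$ to $v_\ell$.
Start the process of Appendix \ref{appa} from the full chain.
Number its sites from the exit as in Sect.~\ref{model}, and regard an entry as
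leaving site $\ell$.
A site can be refilled in the step in which it is vacated.
The time $t_k(j)$ at which particle $k\ge0$ leaves site $j\le\min\{k+1,\ell\}$
therefore obeys
\begin{align}
 t_k(j)=w_k(j)+\max\{t_{k-1}(j-1)-1,\,t_k(j+1)\},\qquad t_0(1)=w_0(1).
\end{align}
Thus $t_k(j)+k$ is a last-passage time in the strip, and
$t_m(1)=w_0(1)+G_m+m/J$.
The numbers of entries and exits differ by at most $L$.
Ordering $\sum_m\gamma^m\langle e^{\theta t_m(1)}\rangle$ by the value $t$ of
$t_m(1)$, we get terms of the order $e^{\theta t}\rho(\gamma)^t$ by the
Perron--Frobenius theorem.
Comparing radii of convergence in $\gamma$, we find
\begin{align}\label{link}
 \theta v_\ell(\theta)=-\ln\gamma-\theta/J\qquad\text{when}\quad\theta=-\ln\rho(\gamma).
\end{align}

Put $h=(1+a)/\sqrt{aL}$ and $x=-e^{ihu}$.
Equation \eqref{func} becomes $\Lambda(x)\Lambda(1/x)=1-bf_L(u)$, where
$b=b(\gamma)$ is real and continuous, and
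\begin{align}
 f_L(u)=\frac{\sin^2hu}{h^2}\,\frac{(1-c)^2\,q(u)^L}{1+c^2-2c\cos hu},\qquad
 q(u)=\frac{(1-ax)(1-a/x)}{(1+a)^2}=1-\frac{4\sin^2(hu/2)}{h^2L}.
\end{align}
For real $u$ this reads $|\Lambda|^2=1-bf_L$.
The Poisson kernel of the unit disk at $a$ is $J/q$, and
$\frac{d}{du}\ln\frac{x-a}{1-ax}=ihJ/q$.
The Poisson--Jensen formula at $0$ and at $a$ therefore gives
\begin{align}\label{jensen}
 -\ln\gamma=h\,I[1],\qquad \theta=Jh\,I[1/q],
\end{align}
where
\begin{align}\label{I}
 I[\phi]=-\frac1{4\pi}\int_{-\pi/h}^{\pi/h}\phi(u)\ln\bigl(1-bf_L(u)\bigr)\,du
 +\sum_\zeta\im\int_0^\zeta\phi(u)\,du .
\end{align}
The sum runs over the zeros $-e^{ih\zeta}$ of $\Lambda$ in the open unit disk.
With \eqref{link}, we obtain
\begin{align}\label{sd}
 s_L:=\theta\lambda\sqrt{aL}=I[1/q],\qquad
 d_L:=-JLs_L\,v_\ell(\theta)=I[L(1/q-1)].
\end{align}

It remains to locate the zeros.
As $L\to\infty$, we have $f_L\to f=u^2e^{-u^2}$ and $L(1/q-1)\to u^2$, locally
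uniformly in $\mathbb C$. For real $|u|\le\pi/h$,
\begin{align}\label{dom}
 0\le f_L\le Cu^2e^{-4u^2/\pi^2},\qquad 0\le L(1/q-1)\le Cu^2 .
\end{align}
For large $L$, the maximum of $f_L$ on this interval is thus attained only at two
points $\pm u_L$, with $u_L\to1$, and is nondegenerate.
Setting $b_L=1/f_L(u_L)\to e$, we have
\begin{align}\label{dom2}
 1-b_Lf_L(u)\ge C^{-1}\min\{1,(|u|-u_L)^2\}.
\end{align}
Always $b\le b_L$, and $\Lambda$ has a zero on the unit circle exactly when $b=b_L$.

In \eqref{zeta}, $b$ decreases from $e$ to $0$, and $\zeta$ is a root of $bf=1$.
This root starts at the nondegenerate critical point $1$ of $f$, and is simple
afterwards.
Fix a small $b_*>0$.
For large $L$, there is then a continuous root $\zeta_L(b)$ of $bf_L=1$ on
$[b_*,b_L]$ with $\zeta_L(b_L)=u_L$.
It is simple and lies in the upper half-plane for $b<b_L$, and it converges
uniformly to \eqref{zeta}.
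(Use the local coordinate $\sqrt{f_L(u_L)-f_L(u)}$ near $u_L$, and Hurwitz's
theorem elsewhere.)

We now follow $\Lambda$ from $\gamma=1$, where it has no zero.
While there is no zero in the open disk, \eqref{jensen} makes $-\ln\gamma$ a
strictly increasing function of $b$.
Let $\gamma_1<1$ be the value which corresponds to $b=b_L$.
Zeros can enter the disk only through the circle.
Hence there are none for $\gamma>\gamma_1$, and in this range $b$ takes every value
below $b_L$.
At $\gamma_1$, the only zeros in the closed disk are simple ones at $u=\pm u_L$.
For $\gamma<\gamma_1$, \eqref{jensen} forces a zero in the open disk.
Since $\Lambda$ is real, both zeros move inside, and just below $\gamma_1$ they are
given by $\zeta_L(b)$ and $-\overline{\zeta_L(b)}$ with $b<b_L$.
This description persists as $\gamma$ decreases, as long as $b_*\le b<b_L$.
The value $b$ cannot return to $b_L$, because \eqref{jensen} would then give
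$\gamma=\gamma_1$.
Nor can it stay above $b_*$, because $I[1]$ would then be bounded as $\gamma\to0$.
So $b$ passes through all of $[b_*,b_L]$.

The graph of $d_L$ against $s_L$ thus contains the arc without zeros for
$-1/b_*\le b\le b_L$, followed by the arc with two zeros for $b_*\le b\le b_L$.
By \eqref{dom} and \eqref{dom2}, the integrands in \eqref{I} are uniformly
integrable.
These arcs therefore converge uniformly to the corresponding parts of \eqref{arc1}
and \eqref{arc2}.
Now $\theta v_\ell(\theta)$ is convex in $\theta$, so $d_L$ is a concave function of
$s_L$.
Uniformly bounded concave functions are uniformly Lipschitz away from the ends of
their intervals.
Since $b_*$ is arbitrary and $s\to\pm\infty$ at the two ends of the limit curve,
this curve is the graph of a concave function $d$ on $\mathbb R$, and $d_L\to d$
locally uniformly. By \eqref{sd}, this proves \eqref{vlim}.

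Finally, for small $b$,
\begin{align}
 S_0(b)=\sum_{k\ge1}\mu_kb^k,\qquad
 S_2(b)=\sum_{k\ge1}\Bigl(1+\frac1{2k}\Bigr)\mu_kb^k,\qquad
 \mu_k=\frac{\Gamma(k+1/2)}{4\pi k^{k+3/2}}.
\end{align}
Hence $d(0)=0$, $g(0)=3/2$, and $g(s)<3/2$ for small $s>0$.
If $g(s_1)=g(s_2)$ with $0<s_1<s_2$, concavity would make $d$ linear on $[0,s_2]$,
which is impossible. Thus $g$ is strictly decreasing for $s\ge0$.
It has a zero because $d\to-\infty$ as $\omega\to\pi$.

\section{Derivation of the bounds \eqref{cmp}}\label{appc}

We use the following result (Theorem 1.1 of \cite{J}, with the weights shifted by
one).
For independent geometric weights on $\{1,2,\dots\}$ with mean $1/p$, the largest
weight of a directed path across a $\lfloor Nx\rfloor\times\lfloor Ny\rfloor$
rectangle has the average $N(x+y+2a\sqrt{xy})/p+o(N)$.
For $x,y=1\pm\delta$, the coefficient of $N$ is $2\lambda-O(\delta^2)$.

Given $\eta>0$, we can therefore fix integers $N\ge2\Delta\ge2$ with the following
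property.
Far from column $1$, the best path from a given cell with $N+\Delta$ steps of one
kind and $N-\Delta$ of the other has an average centered weight of at least
$-\eta\Delta$.
We call such a path a {\it leg}.
A leg changes the column by $\pm2\Delta$, crosses between $N/2$ and $3N/2$ rows,
and stays within $2N$ columns of its start.

Let $r=\lceil N\ell/\Delta\rceil$ and $1\le i,j<\ell$, with $\ell$ large.
We join $(0,i)$ to $(r,j)$ as follows.
First go by $O(N)$ prescribed steps to a column in $[4N,\ell-4N]$.
Let $j'$ be the point of this interval nearest to $j$.
Add legs, each directed toward $j'$ (either way if it starts at $j'$), until fewer
than $8N$ rows remain.
These legs stay in the columns $[N,\ell-N]$.
After at most $\ell/(2\Delta)$ of them, which cross at most $3r/4$ rows, their
endpoints remain within $2\Delta$ of $j'$.
At the end, at least $6N$ rows remain and the distance to column $j$ is at most
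$5N$, so $O(N)$ prescribed steps complete the path.

There are at most $3\ell/\Delta$ legs.
They have deterministic endpoints and independent centered weights, and
$[\,\cdot\,]_\theta$ of a leg tends to its average as $\theta\to0$.
Hence, for large $\ell$,
\begin{align}
 [G_{0,r}(i,j)]_\theta\ge-4\eta\ell\qquad\text{for all }i,j .
\end{align}
Now condition on the rows $r+1,\dots,r+m$ and take an optimal path for
$G^+_{r,r+m}$.
Connect its ends to $(0,1)$ and $(m+2r,1)$ through the first and the last $r$ rows,
which are independent of it. This gives
\begin{align}
 [G_{m+2r}]_\theta\ge[G^+_{0,m}]_\theta-8\eta\ell\qquad(m\ge1).
\end{align}
By \eqref{fekete}, the left-hand side is at most $(m+2r)v_\ell(\theta)$, and the
right-hand side is at least $mv_\ell(\theta)-8\eta\ell$.
Since $rv_\ell(\theta)=O(1)$ by \eqref{vlim} and $\eta$ is arbitrary, both bounds
in \eqref{cmp} follow.

\end{document}
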